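# A Short Proof of the Run Time Bound for Bandit Multiple Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

## 1 Problem Formulation

An agent compares the arms in $\mathcal M=\{1,\dots,m\}$ with a base arm of known mean $\mu_0$, in the setting of [1]. The $t$-th observation of arm $i$ is $X_i^t=\mu_i+n_i^t$, where $\mu_i$ is unknown and the noise $n_i^1,n_i^2,\dots$ is iid with mean zero. Given $\epsilon>0$, the agent must accept or reject each hypothesis $H_0^i:|\mu_i-\mu_0|<\epsilon$.

We express the problem through the signed margin
$$g(u)=|u-\mu_0|-\epsilon .$$
As in [1], no arm has $g(\mu_i)=0$. The arms to be rejected and accepted are, respectively,
$$\mathcal M_r=\{i:g(\mu_i)>0\},\qquad \mathcal M_a=\{i:g(\mu_i)<0\}.$$
The gap $d_i=|g(\mu_i)|$ is the distance from $\mu_i$ to the nearer of $\mu_0\pm\epsilon$.

Let $E_1$ be the probability that some arm in $\mathcal M_a$ is rejected, and $E_2$ the probability that some arm in $\mathcal M_r$ is accepted. These are the two family-wise error rates (FWER). The agent requires $E_1\le\alpha$ and $E_2\le\beta$ for given $\alpha,\beta\in(0,1)$.

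The main theorem of [1] bounds the tail of the run time of an algorithm for this task under subgaussian noise. We reprove it with the same constants. The original proof is the only one we know of. It is already short, and we keep its two probabilistic tools, Hoeffding's inequality and a union bound. We remove its geometric part, which computes the distance from an arm's mean to a union of two intervals and needs a second such computation for the other class of arms. In terms of $g$, one triangle inequality covers all arms and also gives both error rates. The larger saving is in the two corollaries of [1], where a single estimate replaces the long logarithmic calculations and yields stronger bounds.

The tools are not new. Removing arms by means of confidence radii, and waiting until the radius is a fraction of the gap, are ideas from successive elimination [2]. Kano et al. [3] use the same radii with a single threshold and bound the expected stopping time. Comparing empirical and true gaps by the triangle inequality is standard for thresholding bandits [4]. A stopping time tail of order $T^{-2}$, like the one in Corollary 3, appears in the analysis of LUCB [5].

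## 2 The Bandit Algorithm

We use the noise assumption of [1].

**Assumption 1.** *For some $\sigma>0$, every $n_i^t$ is $\frac{\sigma^2}{4}$-subgaussian: $\mathbb E[\exp(\lambda n_i^t)]\le\exp(\lambda^2\sigma^2/8)$ for all $\lambda\in\mathbb R$.*

Let $\hat\mu_i^t$ be the average of $X_i^1,\dots,X_i^t$, and let $e_i^t=|\hat\mu_i^t-\mu_i|$. These are defined for all $t$, whether or not the agent collects the observations. The algorithm takes deterministic radii $\Delta_t(\alpha),\Delta_t(\beta)\ge0$ as input. Its tests are those of [1], with $\epsilon$ moved to the left-hand side.

> **Algorithm 1** (from [1]). In round $t=1,2,\dots$, pull each undecided arm $i$ once, and
>
> - reject $H_0^i$ if $g(\hat\mu_i^t)>\Delta_t(\alpha)$;
> - accept $H_0^i$ if $g(\hat\mu_i^t)<-\Delta_t(\beta)$;
> - otherwise leave arm $i$ undecided.
>
> Stop when every arm has been decided.

Write $a_+=\max(a,0)$. Under Assumption 1, Hoeffding's inequality states that
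$$\mathbb P[e_i^t\ge a]\le2\exp\Big(-\frac{2t\,a_+^2}{\sigma^2}\Big)\qquad\text{for all }a\in\mathbb R. \tag{1}$$
This is trivial for $a\le0$. For $a>0$, Markov's inequality bounds each of the two tails by $\exp(-\lambda ta+t\lambda^2\sigma^2/8)$, and we take $\lambda=4a/\sigma^2$.

The radii analyzed in [1] are
$$\Delta_t(x)=\sqrt{\frac{\sigma^2}{2t}\log\frac{4mt^2}{x}},\qquad x\in(0,1). \tag{2}$$
They satisfy
$$2\exp\Big(-\frac{2t\,\Delta_t(x)^2}{\sigma^2}\Big)=\frac{x}{2mt^2}. \tag{3}$$

**Proposition 1.** *Under Assumption 1 and with the radii (2), for every $x\in(0,1)$,*
$$\mathbb P\big[e_i^t>\Delta_t(x)\text{ for some }i\in\mathcal M,\ t\in\mathbb N\big]\le x .$$

*Proof.* As in [1], we sum (1) over $i$ and $t$. By (3), the total is $x\pi^2/12<x$. □

## 3 Analysis

Assumption 1 is in force throughout this section. The triangle inequality gives
$$|g(\hat\mu_i^t)-g(\mu_i)|\le e_i^t. \tag{4}$$

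### 3.1 FWER of the Algorithm

Take the radii (2). If an arm in $\mathcal M_a$ is rejected in round $t$, then $g(\mu_i)<0$ and $g(\hat\mu_i^t)>\Delta_t(\alpha)$, so $e_i^t>\Delta_t(\alpha)$ by (4). If an arm in $\mathcal M_r$ is accepted in round $t$, then $g(\mu_i)>0$ and $g(\hat\mu_i^t)<-\Delta_t(\beta)$, so $e_i^t>\Delta_t(\beta)$. Proposition 1 now gives $E_1\le\alpha$ and $E_2\le\beta$.

### 3.2 Run Time of the Algorithm

Let $S$ be the number of rounds that the algorithm runs. Put $\gamma_i=\alpha$ for $i\in\mathcal M_r$ and $\gamma_i=\beta$ for $i\in\mathcal M_a$.

The formula (2) makes sense for real $t\ge1$. It decreases to zero on $t\ge2$, because $4mt^2/x>16$ there and so the logarithm exceeds $2$. For these radii, let $T^*$ be the smallest real number $\ge1$ such that
$$\Delta_t(\gamma_i)\le d_i\qquad\text{for all }i\in\mathcal M\text{ and all }t\ge T^*.$$
This is the threshold $\max(\overline T,\underline T)$ of [1]. There, $\overline T$ and $\underline T$ are the times at which $\Delta_t(\alpha)$ and $\Delta_t(\beta)$ equal the smallest gaps in $\mathcal M_r$ and $\mathcal M_a$. We read these as crossings on the decreasing part of the curve, as the proofs in [1] do.

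**Theorem 2.** *Under Assumption 1, for any deterministic nonnegative radii and any integer $T\ge1$,*
$$\mathbb P[S>T]\le2\sum_{i\in\mathcal M}\exp\bigg(-\frac{2T\big(d_i-\Delta_T(\gamma_i)\big)_+^2}{\sigma^2}\bigg). \tag{5}$$
*In particular, for the radii (2) and any integer $T\ge T^*$, we have the bound of [1, Theorem 2]:*
$$\mathbb P[S>T]\le2\sum_{i\in\mathcal M_r}\exp\bigg(-\frac{2T(d_i-\Delta_T(\alpha))^2}{\sigma^2}\bigg)+2\sum_{i\in\mathcal M_a}\exp\bigg(-\frac{2T(d_i-\Delta_T(\beta))^2}{\sigma^2}\bigg).$$

*Proof.* If $S>T$, some arm $i$ triggers neither test in round $T$, so $-\Delta_T(\beta)\le g(\hat\mu_i^T)\le\Delta_T(\alpha)$. By (4),
$$-\Delta_T(\beta)-e_i^T\ \le\ g(\mu_i)\ \le\ \Delta_T(\alpha)+e_i^T .$$
The middle term is $d_i$ on $\mathcal M_r$ and $-d_i$ on $\mathcal M_a$, so $e_i^T\ge d_i-\Delta_T(\gamma_i)$. Summing (1) over $i$ gives (5). For $T\ge T^*$, the positive parts can be dropped. □

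Both corollaries rest on one estimate: multiplying the time by about six at least halves the radius. Write $d=\min_i d_i$ and $\gamma=\max(\alpha,\beta)$.

**Corollary 3.** *Use the radii (2) and let $\tau\ge\max(T^*,20)$ be real. For every integer $T\ge\lfloor6\tau\rfloor$,*
$$\mathbb P[S>T]\le\min\Big\{2m\exp\Big(-\frac{d^2T}{2\sigma^2}\Big),\ \frac{\gamma}{2T^2}\Big\}.$$

*Proof.* Since $\tau\ge20$, we have $T\ge6\tau-1\ge5.95\,\tau$ and $4m\tau^2/x\ge1600$ for $x\in(0,1)$. The radii decrease on $t\ge 2$, so
$$\frac{\Delta_T(x)^2}{\Delta_\tau(x)^2}\le\frac{\Delta_{5.95\tau}(x)^2}{\Delta_\tau(x)^2}\le\frac1{5.95}\Big(1+\frac{\log36}{\log1600}\Big)<\frac{1.486}{5.95}<\frac14 .$$
Hence $\Delta_T(\gamma_i)\le d_i/2$. Thus $d_i-\Delta_T(\gamma_i)$ is at least $d/2$ and also at least $\Delta_T(\gamma_i)$. Substituting the first lower bound in (5) gives the exponential estimate. Substituting the second and using (3) gives $\gamma/(2T^2)$. □

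Corollary 3 of [1] assumes $\min(\overline T,\underline T)>20$ and gives $2m\exp(-0.023\,d^2T/\sigma^2)$ for $T>6T^*$. Under that assumption we may take $\tau=T^*$, and $0.023$ improves to $1/2$. For non-integer $T$ it improves to $1/4$, because $\mathbb P[S>T]=\mathbb P[S>\lfloor T\rfloor]$ and $\lfloor T\rfloor\ge T/2$.

**Corollary 4.** *With the radii (2) and any real $\tau\ge\max(T^*,20)$,*
$$\mathbb E[S]\le6\tau+\frac{\gamma}{10\,\tau}.$$

*Proof.* Let $N=\lfloor6\tau\rfloor$, so that $N-1\ge5\tau$. By Corollary 3,
$$\mathbb E[S]=\sum_{T\ge0}\mathbb P[S>T]\le N+\sum_{T\ge N}\frac{\gamma}{2T^2}\le6\tau+\frac{\gamma}{2(N-1)}\le6\tau+\frac{\gamma}{10\,\tau}.\qquad\square$$

Corollary 4 of [1] assumes $\min(\overline T,\underline T)\ge20$ and bounds $\mathbb E[S]$ by $6\tau+R$, where $\tau=T^*$ and
$$R=\frac{87\,m\,\tau^{0.862}}{\log\big(2\tau\sqrt{m/\gamma}\big)}.$$
Since $\log y\le y$, we have $R\ge\sqrt{m\gamma}/\tau\ge\gamma/\tau$, so our bound implies that one. Our remainder is below $1/200$ for every number of arms.

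## 4 Unknown $\mu_0$

Suppose now that $\mu_0$ is unknown and the base arm is sampled once per round. Its noise is iid, satisfies Assumption 1, and is independent of the other arms. For this case, [1, Algorithm 3] replaces $\mu_0$ by $\hat\mu_0^t$ and uses the radii $2\tilde\Delta_t$, where $\tilde\Delta_t$ is (2) with $m+1$ in place of $m$. That variant is given in [1] without an analysis.

It is exactly Algorithm 1 applied to the differences $X_i^t-X_0^t$, with base mean $0$. The gaps $d_i$ are unchanged, and the differences satisfy Assumption 1 with $2\sigma^2$ in place of $\sigma^2$. They are dependent across arms, but none of our proofs used independence across arms.

The radii (2) for the parameter $2\sigma^2$ are $\sqrt2\,\Delta_t\le2\tilde\Delta_t$. Hence the conclusion of Proposition 1 holds for the differences with the radii $2\tilde\Delta_t$, and the argument of Section 3.1 gives $E_1\le\alpha$ and $E_2\le\beta$. By (5), for every integer $T\ge1$,
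$$\mathbb P[S>T]\le2\sum_{i\in\mathcal M}\exp\bigg(-\frac{T\big(d_i-2\tilde\Delta_T(\gamma_i)\big)_+^2}{\sigma^2}\bigg).$$

The Bernstein variants in [1] have data-dependent radii. They lie outside the main theorem of [1], and we do not treat them.
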